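\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\inner}[2]{\left\langle{#1},{#2}\right\rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mmse}{mmse}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Price of Adaptation in the LQ Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive LQ regulator with finitely many regimes, each minimal and detectable from its signal, is considered for a prior charging every regime. The price of adaptation is the excess of the optimal cost over the optimal cost with the regime known. It is determined at every initial state, up to constant factors and a bounded remainder. Its supremum over initial states of size at most $s$ is of exact order $s^{4\nu/(2\nu+1)}$, where $\nu\in\{0,1,\dots,\infty\}$ is found by linear algebra from the system matrices and the optimal gains. In particular, the price is either bounded by a multiple of the entropy of the prior, or grows at least like $s^{4/3}$ along some ray. Along rays on which all pairs of regimes separate at the same finite orders, the leading coefficient is identified.
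\end{abstract}

\noindent\textbf{AMS classification:} 93E20, 93E35, 93C40, 60G35, 49N10

\section{Introduction}
\label{intro}

A controller that does not know which of several linear systems it is steering must act before it has found out. In a Bayesian setting the resulting loss is a definite number: the optimal expected cost, less the optimal expected cost of a controller that is told the regime. We call this number the price of adaptation.

Hijab \cite{H} studied this setting with an infinite horizon quadratic cost, finitely many regimes, and a signal observed in white noise. When the optimal gains of all the regimes factor through the signal by one matrix, he found an explicit supersolution of the Bellman equation, the known-regime cost plus a multiple of the entropy of the prior. For these systems the price is bounded, although the cost grows quadratically with the initial state. For other systems the upper bound in \cite{H} is quadratic, and it requires a common stabilizing static feedback.

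How fast does the price grow with the initial state in general? A large state makes mistakes expensive. It also strengthens the signal and makes large probing inputs affordable, so the mistakes need not last long.

We answer this question when each regime is minimal and detectable from its signal. The worst-case growth is a pure power, with no logarithmic correction, and the exponent is one of
$$0,\quad \frac43,\quad \frac85,\quad \frac{12}7,\quad\dots,\quad \frac{4\nu}{2\nu+1},\quad\dots,\quad 2.$$
The index $\nu$ counts the derivatives of the signal needed either to recover the optimal control or to reveal a difference in the response to inputs. Hijab's condition, imposed on pairs of regimes, is the case $\nu=0$. Thus an entropy bound like his holds as soon as the price is $o(|x|^{4/3})$.

These statements follow from a two-sided estimate that holds at every initial state. Its upper half rests on one observation: whatever the control, the error of the filtered signal has finite total energy, with an exponential tail. The filter therefore converts white noise into a square integrable disturbance, and the regulator can be designed and analyzed path by path.

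Fractional powers governed by relative degree are familiar in cheap control \cite{JO}, and the integrator with unknown gain is a classical example of dual control \cite{AH, BKR}. For finite families of models, recent work gives finite gain bounds \cite{R}, logarithmic regret under persistent excitation \cite{MHJ}, and finite-time identification when Markov parameters are separated \cite{SJ}. To our knowledge, the growth of the price with the initial state has not been determined before.

Two recent papers are close in method. Liu \cite{L} classifies the growth of minimax regret with the horizon in discrete-time adaptive LQG control. He uses a pairwise quantity that adds passive information to the information bought with an energy equal to the mismatch of the optimal laws, and our decision time \eqref{tau} has the same structure. His exponents come from nearby models and long times, while ours come from fixed models and short times. Jia \cite{J} reduces an episodic problem with unknown gain to a Gaussian tracking problem in which the control is both estimate and probe. The limit problem of \S\ref{exact} is of this kind, with a chain of integrators between the control and the signal.

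\section{Overview}
\label{overview}

We use the model of \cite{H}. The following assumptions are in force throughout. There are $N\ge2$ regimes. Each $(A_j,B_j,C_j)$ is controllable and observable, with inputs in $\R^i$ and a positive state dimension that may depend on $j$. Each $G_j$ maps into $\R^o$, and $(A_j,G_j)$ is detectable. The regime $\theta$ has law $p$, with every $p_j>0$.

Starting from the known ensemble of initial states $x=(x_1,\dots,x_N)$, an input $u$ produces states and signals
$$\dot x_j(t)=A_jx_j(t)+B_ju(t),\qquad x_j(0)=x_j,\qquad z_j(t)=G_jx_j(t).$$
The controller observes
\begin{equation}\label{obs}
y(t)=\int_0^tz_\theta(t')\,dt'+w(t),
\end{equation}
with $w$ a Wiener process independent of $\theta$. An admissible control is a progressively measurable functional of $y$ for which \eqref{obs} has a weak solution with $u$ locally square integrable. The value function is
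$$U(x,p)=\inf_u\frac12E\int_0^\infty\left(|C_\theta x_\theta(t)|^2+|u(t)|^2\right)dt.$$

Let $K_j>0$ solve the Riccati equation $C_j^*C_j+A_j^*K_j+K_jA_j=K_jB_jB_j^*K_j$. Put $L_j=B_j^*K_j$, so that $\bar A_j=A_j-B_jL_j$ is stable. When the regime is known to be $j$, the optimal state, control and signal are
$$\bar x_j(t)=e^{\bar A_jt}x_j,\qquad \bar u_j=-L_j\bar x_j,\qquad \bar z_j=G_j\bar x_j.$$
The {\em price of adaptation} is
$$D(x,p)=U(x,p)-U_{ce}(x,p),\qquad U_{ce}(x,p)=\frac12\sum_{j=1}^Np_j\inner{K_jx_j}{x_j}.$$
Let $H(p)=-\sum_jp_j\log p_j$. It is shown in \cite{H} that $D(x,p)\le|F|^2H(p)$ when
\begin{equation}\label{hijab}
L_j=FG_j,\qquad j=1,\dots,N.
\end{equation}

The simplest system violating \eqref{hijab} is the integrator $\dot x=\theta u$, $\theta=\pm1$, with $C_\pm=G_\pm=1$. Start both regimes from the same large state $s$. The two optimal controls are near $\mp s$, so ignorance costs about $s^2$ per unit time. An input of size $s$ separates the signals by about $st$, which is detected when $s^2t^3$ is about $1$. This suggests a price of order $s^2\cdot s^{-2/3}$. We prove (\S\ref{exact})
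\begin{equation}\label{integrator}
U(s,s,p)=\frac12s^2+\Lambda(p)s^{4/3}+o(s^{4/3}),\qquad 0<\Lambda(p)<\infty.
\end{equation}

For the general case, write $\|f\|_t$, $\|f\|_{t,t'}$, $\|f\|$ for the $L^2$ norms on $(0,t)$, $(t,t')$, $(0,\infty)$. In particular $\|f\|_1$ is the norm of $L^2(0,1)$. For each pair of regimes, let
$$f_{jk}=\bar u_j-\bar u_k,\qquad h_{jk}(t)=G_je^{A_jt}B_j-G_ke^{A_kt}B_k,$$
and let $g_{jk}$ be the difference $z_j-z_k$ produced by the input $\bar u_j$. Both $f_{jk}$ and $g_{jk}$ are linear in $x$. Let $r_{jk}$ be the least $r\ge1$ with $G_jA_j^{r-1}B_j\ne G_kA_k^{r-1}B_k$. This is the relative degree of the difference of the two transfer functions. When they coincide, $r_{jk}=\infty$, and we read $t^\infty$ as $0$ for $0\le t\le1$.

For $j\ne k$, the {\em decision time} $\tau_{jk}=\tau_{jk}(x)$ is the largest $t\le1$ with
\begin{equation}\label{tau}
\|g_{jk}\|_t+t^{r_{jk}}\|f_{jk}\|_t\le1.
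\end{equation}
The first term measures the evidence that arrives for free. The second measures the evidence that can be bought with a probe whose energy equals the amount at stake. Set
$$\Phi(x)=\max_{j\ne k}\int_0^{\tau_{jk}}|\bar u_j-\bar u_k|^2\,dt,\qquad \bar\tau(x)=\max_{j\ne k}\tau_{jk}\le1.$$
Our basic result (\S\ref{estimate}) is that, for all $(x,p)$ and all $n\ge0$,
\begin{equation}\label{main}
c\Big(\min_jp_j\Big)\Phi(x)\le D(x,p)\le C_n\left(\Phi(x)+\bar\tau(x)^n\right),
\end{equation}
with positive constants independent of $(x,p)$. In particular $U$ is finite. No common stabilizing feedback is assumed, and different regimes may have the same transfer function.

Write $\ord f$ for the order of vanishing of $f$ at $t=0$, and write $a\asymp b$ when $a/b$ lies between two positive constants. For fixed $x$, let
\begin{equation}\label{alpha}
m_{jk}=\ord f_{jk},\qquad \kappa_{jk}=\min(\ord g_{jk},\,m_{jk}+r_{jk}),\qquad
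\alpha=\max_{m_{jk}<\infty}\frac{4(\kappa_{jk}-m_{jk})}{2\kappa_{jk}+1},
\end{equation}
the fraction being $2$ when $\kappa_{jk}=\infty$. If no $m_{jk}$ is finite, the price is zero. Otherwise (\S\ref{growth}) $D(sx,p)\asymp s^\alpha$ for $s\ge1$, provided $\alpha\ge0$ or all $\kappa_{jk}$ are finite. In the remaining case $D(sx,p)$ is bounded.

To describe the worst direction, let $n_{jk}$ be the least $n\ge0$ for which there are matrices $F_0,\dots,F_n$ with
\begin{equation}\label{order}
L_l=F_0G_l+F_1G_lA_l+\dots+F_nG_lA_l^n\qquad\text{for both }l=j\text{ and }l=k,
\end{equation}
and $n_{jk}=\infty$ if there is none. Let
$$\nu=\max_{j\ne k}\,\min(n_{jk},r_{jk}).$$
We show (\S\ref{growth}) that for each $p$,
\begin{equation}\label{worst}
\sup_{|x|\le s}D(x,p)\asymp s^{4\nu/(2\nu+1)},\qquad s\ge1,
\end{equation}
the exponent being $2$ when $\nu=\infty$. The index $\nu$ vanishes exactly when \eqref{hijab} holds for each pair of regimes, with $F$ depending on the pair.

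Every value of $\nu$ occurs. For the chain $\xi^{(n)}=\theta u$, $\theta=\pm1$, with $\xi$ both observed and penalized, $r_{+-}=n$. Also $n_{+-}=\infty$, since $L_-=-L_+\ne0$ while $A$ and $G$ do not depend on $\theta$. Hence $\nu=n$. Stable regimes with zero signal give $\nu=\infty$.

When $m_{jk}$ and $\kappa_{jk}$ are finite and do not depend on the pair, $s^{-\alpha}D(sx,p)$ has a finite positive limit, given by a tracking problem (\S\ref{exact}). In one case the limit is again an entropy. For any two regimes, and any $x$ with $G_1x_1\ne G_2x_2$,
\begin{equation}\label{entropylimit}
U(sx,p)=s^2U_{ce}(x,p)+\frac{|L_1x_1-L_2x_2|^2}{|G_1x_1-G_2x_2|^2}\,H(p)+o(1),\qquad s\to\infty.
\end{equation}
So for two regimes the form of the explicit solutions in \cite{H} is asymptotically correct whenever the initial signals differ. Along a ray, the price can grow only when they agree, as they do when the initial output is known.

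Detectability cannot simply be omitted, since the zero-signal integrator in \cite[\S2]{H} has $U=\infty$. We do not evaluate the constant in \eqref{integrator} in closed form, and we do not claim a limit along rays on which the orders vary with the pair.

\section{Regret and Information}
\label{regret}

Unless stated otherwise, $c$, $C$, $q$ are positive constants that depend only on the system matrices and may change from line to line.

Let $e_j=u+L_jx_j(\cdot)$. The Riccati equation gives
$$\frac d{dt}\inner{K_jx_j(t)}{x_j(t)}=|e_j|^2-|C_jx_j(t)|^2-|u|^2.$$
If $e_j\in L^2$, then $x_j(t)\to0$ because $\bar A_j$ is stable. If $u$ and $C_jx_j(\cdot)$ are in $L^2$, then $x_j(t)\to0$ by observability. Integrating, and allowing both sides to be infinite, we obtain
\begin{equation}\label{D}
D(x,p)=\inf_u\frac12E\|e_\theta\|^2.
\end{equation}
The deviation $\xi_j=x_j(\cdot)-\bar x_j$ starts from $0$ and satisfies
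$$e_j=u-\bar u_j+L_j\xi_j,\qquad \dot\xi_j=A_j\xi_j+B_j(u-\bar u_j)=\bar A_j\xi_j+B_je_j.$$
Hence, for $t\le1$,
\begin{equation}\label{short}
\|u-\bar u_j\|_t\le(1+Ct)\|e_j\|_t,\qquad |\xi_j(t)|\le C\int_0^1|u-\bar u_j|\,dt'.
\end{equation}
Since $|h_{jk}(t)|\le Ct^{r_{jk}-1}$ on $[0,1]$, Young's inequality gives, for $t\le1$,
\begin{equation}\label{signal}
z_j-z_k=g_{jk}+h_{jk}*(u-\bar u_j),\qquad \|h_{jk}*v\|_t\le Ct^{r_{jk}}\|v\|_t.
\end{equation}

The functions $f_{jk}$, $g_{jk}$ and $\int_0^th_{jk}$ are outputs of finitely many autonomous linear systems. Their components therefore satisfy a single equation $f^{(d)}+\sum_{a<d}c_af^{(a)}=0$ with constant coefficients independent of $x$.

\begin{lemma}\label{analytic}
For every solution $f$ of this equation, $0<t\le t'\le1$, and $a\ge0$,
\begin{gather}
\|f\|_t^2\asymp\sum_{n<d}|f^{(n)}(0)|^2t^{2n+1},\qquad \|f^{(a)}\|_t\le C_at^{-a}\|f\|_t,\label{taylor}\\
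c(t'/t)^{1/2}\|f\|_t\le\|f\|_{t'}\le C(t'/t)^d\|f\|_t.\label{doubling}
\end{gather}
\end{lemma}

\begin{proof}
The function $F(\sigma)=f(t\sigma)$ solves $F^{(d)}+\sum_{n<d}c_nt^{d-n}F^{(n)}=0$. The quantities $\|F\|_1^2$ and $\|F^{(a)}\|_1^2$ are quadratic forms in the Cauchy data of $F$, continuous in $t\in[0,1]$, and the first is positive definite. Compactness gives \eqref{taylor}, which implies \eqref{doubling}.
\end{proof}

We use the following facts from \cite[\S\S4--5]{H}, which hold for arbitrary progressively measurable signals $z_j$. Let $\Y_t$ be the observation filtration, $P_j=P(\,\cdot\mid\theta=j)$, and
$$\ell_j(t)=\exp\left(\int_0^t\inner{z_j}{dy}-\frac12\|z_j\|_t^2\right).$$
A control for which each $\|u\|_T$ is bounded by a constant is admissible. If $\sigma$ is a bounded $\Y_t$ stopping time and $\max_j\|z_j\|_\sigma$ is bounded by a constant, then on $\Y_\sigma$ the law $P_j$ has density $\ell_j(\sigma)$ with respect to Wiener measure. The posterior $p_j(t)$ is proportional to $p_j\ell_j(t)$. With $\hat z=\sum_jp_j(t)z_j$, for $t\le\infty$,
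\begin{equation}\label{filter}
dp_j(t)=p_j(t)\inner{z_j-\hat z}{dy-\hat z\,dt},\qquad
H(p)=EH(p(t))+\frac12E\|z_\theta-\hat z\|_t^2.
\end{equation}

Put $Z=\|z_\theta-\hat z\|$. The first part of the next lemma is the usual Hellinger supermartingale argument.

\begin{lemma}\label{tail}
For every admissible control and every $\Y_1$ measurable index $k$,
$$E\exp(Z^2/8)\le\sqrt N,\qquad E\|z_\theta-\hat z\|_{1,\infty}^2\le C\,P(k\ne\theta)^{1/2}.$$
\end{lemma}

\begin{proof}
Under $P_j$, let $X=\int\inner{z_j-\hat z}{dw}$, so that $\langle X\rangle_\infty=Z^2$. By \eqref{filter} and Ito's formula, $\log(p_j(t)/p_j)=X+\langle X\rangle/2$. Hence the supermartingale $\exp(-X/2-\langle X\rangle/8)$ equals $(p_j/p_j(t))^{1/2}\exp(\langle X\rangle/8)$. As $p_j(t)\le1$, we get $E_j\exp(Z^2/8)\le p_j^{-1/2}$. Averaging over $j$ gives the first bound.

By \eqref{filter}, the left side of the second bound is at most $2EH(p(1))$. By Fano's inequality, $EH(p(1))\le H(\eta,1-\eta)+\eta\log N\le C\sqrt\eta$, where $\eta=P(k\ne\theta)$.
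\end{proof}

\section{The Lower Bound}
\label{lower}

We use Le Cam's two-point method. Before the decision time, a control cannot tell two regimes apart without moving far from $\bar u_j$.

\begin{theorem}\label{lowerthm}
For $j\ne k$, $D(x,p)\ge c\min(p_j,p_k)\|f_{jk}\|^2_{\tau_{jk}}$.
\end{theorem}

\begin{proof}
Let $\tau=\tau_{jk}$, and assume $a=\|f_{jk}\|_\tau>0$. Given an admissible $u$, let
$$\sigma=\tau\wedge\inf\{t:\|u-\bar u_j\|_t\ge a/2\},\qquad A=\{\|u-\bar u_j\|_\sigma<a/2\}\in\Y_\sigma.$$
All signals have bounded energy up to $\sigma$, and $\|z_j-z_k\|_\sigma\le C$ by \eqref{tau} and \eqref{signal}. Under $P_k$, $(\ell_j/\ell_k)^2$ is an exponential supermartingale times $\exp\|z_j-z_k\|_t^2$, so its mean at $\sigma$ is at most $C$. By the Cauchy--Schwarz inequality $P_j(A)^2\le CP_k(A)$, hence $P_j(A^c)+P_k(A)\ge c$.

On $A^c$ we have $\|u-\bar u_j\|_\tau\ge a/2$. On $A$ we have $\sigma=\tau$ and $\|u-\bar u_k\|_\tau\ge a/2$. The result follows from \eqref{D} and \eqref{short}.
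\end{proof}

\section{A Deterministic Regulator}
\label{regulator}

There is no probability in this section. We construct an input that depends causally on a locally square integrable measurement $\zeta$, and bound $\|e_j\|$ in terms of $\zeta-z_j$. Fix $x$ with $\phi=\sqrt{\Phi(x)}>0$. The times $2^{-n}$, $n\ge0$, are called {\em dyadic}.

The regulator has three parameters: a dyadic $t_0\le1/2$, $0<\epsilon\le1$, and $\delta>0$. The input on $[0,t_0]$ and an index $k(t_0)$ are assumed given. At each dyadic $t>t_0$, the {\em leader} $k(t)$ is the first index minimizing $\|\zeta-z_k\|_t$, as in supervisory control \cite{M}. Thus for every $j$,
\begin{equation}\label{leader}
\|z_j-z_{k(t)}\|_t\le2\|\zeta-z_j\|_t.
\end{equation}

Up to time $1$ we follow the leader and add a probe. Let
$$\pi(t)=\epsilon\phi\max\left\{(\tau_{jk}/t)^{1/2}:\tau_{jk}\le t\right\},$$
an empty maximum being $0$. The sum of $\pi(t)^2$ over dyadic $t$ is at most $C\epsilon^2\phi^2$. Fix a unit vector $\beta$ outside the kernels of the finitely many nonzero matrices $h_{jk}^{(r_{jk}-1)}(0)$. For dyadic $t_0\le t\le1/2$, set
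$$u=\bar u_{k(t)}+l\,\pi(t)\,t^{-1/2}\beta\qquad\text{on }(t,2t],$$
where $l$ is the first of $1,\dots,N^2$ for which
\begin{equation}\label{probe}
\|z_j-z_k\|_{t,2t}\ge c_0\pi(t)t^{r_{jk}}\qquad\text{for all }j\ne k.
\end{equation}
Such an $l$ exists if $c_0$ is small. Indeed, by \eqref{taylor} applied to $\int h_{jk}\beta$, raising $l$ by one adds to $z_j-z_k$ a fixed function whose norm on $(t,2t]$ is at least $2c_0\pi(t)t^{r_{jk}}$. So each pair excludes at most one $l$. The choice can be made at time $t$, since every $z_j$ is computed from $u$. Together the probes have norm at most $C\epsilon\phi$.

The difficulty is that following a wrong leader perturbs the signals, and may cancel the free evidence $g_{jk}$ against another regime. The next lemma shows that whenever such a cancellation is possible, the probe supplies the evidence instead.

\begin{lemma}\label{early}
Fix $j$, and suppose $\lambda\ge2$ satisfies $\|\zeta-z_j\|_1\le\lambda$ and
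\begin{equation}\label{start}
\|u-\bar u_j\|_{t_0}\le\lambda\phi,\qquad 1/\epsilon\le\lambda,\qquad t_0\le\lambda\min_{k\ne j}\tau_{jk}.
\end{equation}
Then $k(t)=k\ne j$ implies $t\le\lambda^q\tau_{jk}$. Moreover $\|u-\bar u_j\|_1\le\lambda^q\phi$.
\end{lemma}

\begin{proof}
Since $\lambda\ge2$, constants can be absorbed into $\lambda^q$. For $k\ne j$, write $\tau_k=\tau_{jk}$, and let $t_k$ be the last dyadic time with $k(t_k)=k$, or $0$ if there is none. Between $t_0$ and $1$, the input $\bar u_k$ is used only before $2t_k$. Since $\|f_{jk}\|_{\tau_k}\le\phi$, \eqref{doubling} gives
\begin{equation}\label{deviation}
\|u-\bar u_j\|_t\le C\phi\left(\lambda+\max_{k\ne j}\Big(\frac{t\wedge t_k}{\tau_k}\Big)^d\right),\qquad t\le1.
\end{equation}
It therefore suffices to prove $t_k\le\lambda^q\tau_k$ for each $k\ne j$. We take these $N-1$ indices in order of increasing $\tau_k$, and assume the bound for the predecessors of $k$.

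Let $\mu=C_1\lambda^2$, with $C_1\ge1$ fixed below. We may assume $t_k>\mu\tau_k$. Then $\tau_k<1$ and $t_k/2\ge\max(t_0,\tau_k)$, and by \eqref{leader},
\begin{equation}\label{close}
\|z_j-z_k\|_{t_k}\le2\lambda.
\end{equation}
Let $r=r_{jk}$ and $\rho=\tau_k^r\phi$. We claim $\rho\ge\lambda^{-q}$.

As $\tau_k<1$, \eqref{tau} is an equality at $\tau_k$. So either $\rho\ge1/2$ and the claim holds, or $\|g_{jk}\|_{\tau_k}\ge1/2$. In the second case, put $t=\mu\tau_k$ in \eqref{deviation}. The ratios belonging to predecessors of $k$ are at most $\lambda^q$, and the others are at most $\mu$. Hence $\|u-\bar u_j\|_t\le\lambda^q\phi$. By \eqref{doubling}, \eqref{signal} and \eqref{close},
$$c\sqrt\mu\le\|g_{jk}\|_t\le2\lambda+Ct^r\|u-\bar u_j\|_t\le2\lambda+\lambda^q\rho.$$
Choosing $C_1$ so that $c\sqrt\mu\ge3\lambda$ proves the claim. In particular $r<\infty$.

Now apply \eqref{probe} at $t=t_k/2$. With \eqref{close} and $r\ge1$,
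$$2\lambda\ge c_0\epsilon\phi\,(\tau_k/t)^{1/2}t^r=c_0\epsilon\rho\,(t/\tau_k)^{r-1/2}\ge\lambda^{-q}(t/\tau_k)^{1/2}.$$
Thus $t_k\le\lambda^q\tau_k$.
\end{proof}

After time $1$ we cycle through observer-based controllers, switching when an energy threshold is reached. Schemes of this kind go back at least to \cite{FB}. We center ours on the optimal trajectory of the last leader, so that the large initial state does not enter its cost.

Let $k=k(1)$. For $t>1$ write $u=\bar u_k+v$ and $\eta=\zeta-\bar z_k$. By detectability, choose $R_l$ with $A_l-R_lG_l$ stable, and run the observers
$$\dot o_l=A_lo_l+B_lv+R_l(\eta-G_lo_l),\qquad o_l(1)=0,\qquad l=1,\dots,N.$$
In round $n=1,2,\dots$, apply $v=-L_lo_l$ with $l\equiv n\pmod N$. Round $n$ ends when
$$Q(t)=\|v\|_{1,t}^2+\|\eta\|_{1,t}^2$$
reaches $\Gamma^n\delta$. The constant $\Gamma>1$ is chosen in the next proof. By linear growth, only finitely many rounds occur in a bounded time.

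\begin{lemma}\label{late}
For every $j$, $\|e_j\|_{1,\infty}\le C(\sqrt\delta+\Delta)$, where $k=k(1)$ and
$$\Delta=|\xi_j(1)|+\|f_{jk}\|+\|\bar z_j-\bar z_k\|+\|\zeta-z_j\|_{1,\infty}.$$
\end{lemma}

\begin{proof}
We have $\dot\xi_j=A_j\xi_j+B_j(v-f_{jk})$ and $\eta=G_j\xi_j+\chi$, where $\chi=\zeta-z_j+\bar z_j-\bar z_k$. Hence
$$\frac d{dt}(\xi_j-o_j)=(A_j-R_jG_j)(\xi_j-o_j)-B_jf_{jk}-R_j\chi.$$
So, whatever $v$ is, $\xi_j-o_j$ and $\eta-G_jo_j$ have norms at most $C\Delta$ on $(1,\infty)$. Also $o_j$ is the state of a stable system driven by $(v,\eta)$, so
\begin{equation}\label{observer}
|o_j(t)|^2+\|o_j\|_{1,t}^2\le CQ(t).
\end{equation}

A round $n\equiv j$ begins with $Q\le\Gamma^{n-1}\delta$, and during it $\dot o_j=\bar A_jo_j+R_j(\eta-G_jo_j)$. By \eqref{observer} and the stability of $\bar A_j$, throughout this round $Q\le C_2(\Gamma^{n-1}\delta+\Delta^2)$, with $C_2\ge1$ independent of $\Gamma$. Take $\Gamma=3C_2$. Then the round never ends if $\Gamma^{n-1}\delta\ge\Delta^2$.

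One of any $N$ consecutive rounds has $n\equiv j$, so $Q(\infty)\le\Gamma^{N+1}(\delta+\Delta^2)$. With \eqref{observer}, this bounds $v$, $o_j$ and $\xi_j$, hence $e_j=v-f_{jk}+L_j\xi_j$.
\end{proof}

\begin{theorem}\label{pathwise}
Under the hypotheses of Lemma \ref{early},
\begin{equation}\label{path}
\|e_j\|\le\|u-\bar u_j\|_1+C\int_0^1|u-\bar u_j|\,dt+S_j,
\end{equation}
where $S_j=C\sqrt\delta+C\|\zeta-z_j\|_{1,\infty}+\lambda^q(1+\phi)1_{k(1)\ne j}$.
\end{theorem}

\begin{proof}
By \eqref{short} and Lemma \ref{late}, we need only show that $\|f_{jk}\|+\|\bar z_j-\bar z_k\|\le\lambda^q(1+\phi)$ when $k=k(1)\ne j$. In this case $1\le\lambda^q\tau_{jk}$ by Lemma \ref{early}, so $\|f_{jk}\|_1\le\lambda^q\phi$ by \eqref{doubling}. Thus both $\|u-\bar u_j\|_1$ and $\|u-\bar u_k\|_1$ are at most $\lambda^q\phi$. By \eqref{short} and \eqref{leader}, $\|\bar z_j-\bar z_k\|_1\le2\lambda+\lambda^q\phi$.

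As $x$ varies, $f_{jk}$ and $\bar z_j-\bar z_k$ range over finite-dimensional spaces of analytic, exponentially decaying functions. On these spaces $\|\cdot\|$ and $\|\cdot\|_1$ are equivalent norms.
\end{proof}

\section{The Two-Sided Estimate}
\label{estimate}

We now close the loop with $\zeta=\hat z$. On $[0,t_0]$ take any control with $\|u\|_{t_0}$ bounded by a constant, and let $k(t_0)$ be $\Y_{t_0}$ measurable.

The resulting control is admissible. Since $z_j$ is absolutely continuous, integration by parts defines $\ell_j$, hence $\hat z$, for every continuous path $y$. Up to time $1$ the control is given by a finite recursion. After time $1$, each round is a locally Lipschitz ordinary differential equation depending causally on $y$. Because $|\hat z|\le\max_j|z_j|$, the states and observers satisfy a linear growth bound that does not involve $y$. Hence the solution is global, the rounds do not accumulate, and each $\|u\|_T$ is bounded by a constant.

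\begin{lemma}\label{remainder}
Suppose a constant $\lambda_0\ge2$ satisfies \eqref{start} for all $j$ and all paths. Then Lemma \ref{early} and \eqref{path} hold with $j=\theta$ and $\lambda=\lambda_0+Z$, and for every $n\ge0$,
$$ES_\theta^2\le C\delta+C(n,\lambda_0)(1+\Phi)\bar\tau^n.$$
\end{lemma}

\begin{proof}
The first statement holds because $\|\hat z-z_\theta\|_1\le Z$. By Lemma \ref{tail}, each moment of $\lambda$ is bounded in terms of $\lambda_0$ and $N$. By Lemma \ref{early}, $k(1)\ne\theta$ implies $\lambda^q\bar\tau\ge1$. So Markov's inequality gives $P(k(1)\ne\theta)\le C(n,\lambda_0)\bar\tau^{2n}$. Apply Lemma \ref{tail} to the second term of $S_\theta$, and the Cauchy--Schwarz inequality to the third.
\end{proof}

\begin{theorem}\label{mainthm}
Assume each $(A_j,B_j,C_j)$ is minimal and each $(A_j,G_j)$ is detectable. Then \eqref{main} holds for all $(x,p)$ and $n\ge0$, with constants depending only on the system matrices and $n$.
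\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{lowerthm}. If $\Phi(x)=0$, the $\bar u_j$ coincide by analyticity, and $D=0$. Otherwise choose a dyadic $t_0\le\frac12\min\tau_{jk}$, and take $u=\bar u_1$ on $[0,t_0]$, $k(t_0)=1$, and $\epsilon=1$. Then $\lambda_0=2$ satisfies \eqref{start} for all $j$. By Lemma \ref{early} and \eqref{path},
$$\|e_\theta\|\le(2+Z)^q\phi+S_\theta.$$
Square, take expectations using Lemmas \ref{tail} and \ref{remainder}, and let $\delta\to0$ in \eqref{D}.
\end{proof}

\section{Growth Exponents}
\label{growth}

The assumptions of Theorem \ref{mainthm} remain in force. Constants in statements about a ray may depend on its direction $x$, and constants in lower bounds may depend on $p$.

\begin{theorem}\label{rays}
Fix $(x,p)$ such that the $\bar u_j$ do not all coincide, and let $\alpha$ be given by \eqref{alpha}. If $\alpha\ge0$, or if every $\kappa_{jk}$ is finite, then $D(sx,p)\asymp s^\alpha$ for $s\ge1$. Otherwise $D(sx,p)$ is bounded for $s\ge1$.
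\end{theorem}

\begin{proof}
Fix a pair, and write $m=m_{jk}$, $\kappa=\kappa_{jk}$. If $\kappa<\infty$, then by \eqref{taylor} the left side of \eqref{tau} at $sx$ is comparable to $st^{\kappa+1/2}$. Hence
\begin{equation}\label{tauray}
\tau_{jk}(sx)\asymp s^{-2/(2\kappa+1)}.
\end{equation}
If $\kappa=\infty$, the left side vanishes and $\tau_{jk}(sx)=1$. The pair contributes to $\Phi(sx)$ an amount comparable to $s^2\tau_{jk}^{2m+1}$ if $m<\infty$, and nothing otherwise. Thus $\Phi(sx)\asymp s^\alpha$.

Now use \eqref{main}. The remainder $\bar\tau^n$ is always at most $1$. If every $\kappa_{jk}$ is finite, it is $O(s^\alpha)$ for large $n$, by \eqref{tauray}.
\end{proof}

\begin{theorem}\label{worstthm}
For each $p$, \eqref{worst} holds, and this order of growth is attained along a ray.
\end{theorem}

\begin{proof}
By the definition of $r_{jk}$, for any input,
\begin{equation}\label{derivative}
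(z_j-z_k)^{(a)}(t)=G_jA_j^ax_j(t)-G_kA_k^ax_k(t),\qquad 0\le a<r_{jk}.
\end{equation}

For the upper bound, let $|x|\le s$, fix a pair, and write $\tau=\tau_{jk}$ and $n=\min(n_{jk},r_{jk})$. Clearly
\begin{equation}\label{first}
\|f_{jk}\|_\tau^2\le Cs^2\tau,
\end{equation}
which suffices when $n=\infty$. When $n<\infty$, we claim
\begin{equation}\label{second}
\|f_{jk}\|_\tau^2\le C\tau^{-2n}.
\end{equation}
If $n=r_{jk}$, this follows from \eqref{tau}. If $n=n_{jk}<r_{jk}$, apply the input $\bar u_j$. Then $e_j=0$, so \eqref{order} and \eqref{derivative} give
$$e_k=L_kx_k(\cdot)-L_jx_j(\cdot)=-\sum_{a\le n}F_ag_{jk}^{(a)}.$$
By \eqref{short}, \eqref{taylor} and \eqref{tau},
$$\|f_{jk}\|_\tau\le C\|e_k\|_\tau\le C\tau^{-n}\|g_{jk}\|_\tau\le C\tau^{-n},$$
which is \eqref{second}. Multiplying \eqref{second} by the $2n$-th power of \eqref{first} yields $\|f_{jk}\|_\tau^2\le Cs^{4n/(2n+1)}$. The upper bound now follows from \eqref{main}.

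For the lower bound, take a pair with $\min(n_{jk},r_{jk})=\nu$. There is an $x$, which we normalize to $|x|=1$, with
$$G_jA_j^ax_j=G_kA_k^ax_k\quad(0\le a<\nu),\qquad L_jx_j\ne L_kx_k.$$
For $\nu=0$ this holds because $L_j\ne0$. For $1\le\nu<\infty$, if there were no such $x$, the linear map $L_jx_j-L_kx_k$ would factor through the maps $G_jA_j^ax_j-G_kA_k^ax_k$, $a<\nu$, giving $n_{jk}<\nu$. The case $\nu=\infty$ is the same, because the common kernel of these maps is cut out by finitely many of them.

At this $x$, $m_{jk}=0$. By \eqref{derivative} and $\nu\le r_{jk}$, we have $\kappa_{jk}\ge\nu$. So $\alpha\ge4\nu/(2\nu+1)$, and Theorem \ref{rays} applies.
\end{proof}

\begin{theorem}\label{gap}
The following are equivalent.
\begin{enumerate}
\item For each $j\ne k$ there is an $F_{jk}$ with $L_j=F_{jk}G_j$ and $L_k=F_{jk}G_k$.
\item There is a $\gamma$ with $D(x,p)\le\gamma^2H(p)$ for all $(x,p)$.
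\item For some $p$ with all $p_j>0$, $D(x,p)=o(|x|^{4/3})$ as $|x|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (3). By Theorem \ref{worstthm}, (3) forces $\nu=0$, which is (1).

That (1) implies (2) is the variance comparison of \cite[\S7]{H}, applied to pairs. Let $\gamma=\max|F_{jk}|$ and $u=-\sum_jp_j(t)L_jx_j(t)$, which is admissible by the argument of \S\ref{estimate}. Then
$$\sum_jp_j(t)|e_j|^2=\sum_{j<k}p_j(t)p_k(t)|F_{jk}(z_j-z_k)|^2\le\gamma^2\sum_jp_j(t)|z_j-\hat z|^2,$$
and \eqref{D} and \eqref{filter} give (2).
\end{proof}

\section{Exact Asymptotics}
\label{exact}

Fix $(x,p)$, and assume that for finite $m$ and $\kappa$,
\begin{equation}\label{single}
m_{jk}=m,\qquad\kappa_{jk}=\kappa,\qquad\text{for all }j\ne k.
\end{equation}
Since $g_{jk}+g_{kj}=h_{jk}*f_{jk}$, the numbers $\kappa_{jk}$ are symmetric. So for $N=2$, \eqref{single} only says that $m_{12}$ and $\kappa_{12}$ are finite.

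Put $r=\kappa-m$, which may be zero or negative. Then $r_{jk}\ge r$ for all pairs. At the state $x$, let $a_j$ be the Taylor coefficient of $t^m$ in $f_{j1}$, and $b_j$ that of $t^\kappa$ in $-g_{1j}$. Let $M_j$ be the coefficient of $t^{r-1}$ in $h_{j1}$. Terms containing $M_j$ are omitted when $r\le0$. The limit problem has observations
\begin{equation}\label{limitobs}
dY=\left(b_\theta t^\kappa+M_\theta\int_0^t(t-t')^{r-1}v(t')\,dt'\right)dt+dw
\end{equation}
and values
$$\Lambda_T=\inf_v\frac12E\int_0^T|v(t)-a_\theta t^m|^2\,dt,\qquad\Lambda=\sup_T\Lambda_T,$$
the infimum being over admissible functionals of $Y$.

From now on the initial state is $sx$, so $\bar u_j$, $f_{jk}$, $g_{jk}$, $\tau_{jk}$ and $\phi$ refer to $sx$. Let $\tau=s^{-2/(2\kappa+1)}$. By the proof of Theorem \ref{rays},
\begin{equation}\label{scales}
\tau_{jk}\asymp\tau,\qquad\phi^2\asymp s^\alpha=s^2\tau^{2m+1},\qquad\phi\,\tau^r\asymp1.
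\end{equation}

\begin{lemma}\label{layer}
For each $T>0$, as $s\to\infty$,
$$\Lambda_T(s)\equiv s^{-\alpha}\inf_u\frac12E\|u-\bar u_\theta\|_{T\tau}^2\to\Lambda_T.$$
\end{lemma}

\begin{proof}
Substitute
$$u(\tau t)=\bar u_1(\tau t)+s\tau^mv(t),\qquad Y(t)=\tau^{-1/2}\left(y(\tau t)-\int_0^{\tau t}z_1\,dt'\right).$$
The cost becomes $\frac12E\|v-a_\theta^s\|_T^2$. By \eqref{signal}, $Y$ is a Wiener process plus the integral of $b_\theta^s+M_\theta^s*v$. Here
$$a_j^s(t)=\frac{f_{j1}(\tau t)}{s\tau^m},\qquad b_j^s(t)=-\tau^{1/2}g_{1j}(\tau t),\qquad M_j^s(t)=\tau^{1-r}h_{j1}(\tau t)$$
converge uniformly on $[0,T]$ to $a_jt^m$, $b_jt^\kappa$ and $M_jt^{r-1}$.

Let $A$ bound the norms of the targets $a_j^s$ and $a_jt^m$, and let $K>1$. In either problem, switch $v$ off when $\|v\|_t$ reaches $KA$. The law up to that time is unchanged. On the event that it is reached, the distance to the target was at least $(K-1)A$ and is now at most $(K+1)A$. So the cost is multiplied by at most
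\begin{equation}\label{truncate}
\left(\frac{K+1}{K-1}\right)^2.
\end{equation}
As $K$ is arbitrary, it suffices to prove convergence of the infima over controls with $\|v\|_T\le KA$.

For these controls the loss is bounded. Moreover, by Pinsker's inequality, the observation laws of two signals $z,z'$ of bounded energy are within $(E\|z-z'\|_T^2)^{1/2}$ in total variation. We use this twice.

First, delay $v$ by a time $\eta>0$, setting it to zero on $[0,\eta]$. As $\eta\to0$, the delayed control converges to $v$ in $L^2$, boundedly and for each path. Hence its cost converges, and we may restrict both problems to delayed controls. For a delayed control, $y$ and $Y$ determine each other causally, by recursion over intervals of length $\eta$. So both problems use the same class of functionals of $Y$.

Second, the two signals produced by such a functional differ by $o(1)$ in $L^2$, uniformly over the class and over paths. So do the targets. Hence the two costs differ by $o(1)$ uniformly.
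\end{proof}

\begin{theorem}\label{limit}
Under \eqref{single} and the assumptions of Theorem \ref{mainthm}, $0<\Lambda<\infty$ and
$$\lim_{s\to\infty}s^{-\alpha}D(sx,p)=\Lambda,\qquad\alpha=\frac{4(\kappa-m)}{2\kappa+1}.$$
\end{theorem}

\begin{proof}
By \eqref{D} and \eqref{short}, $s^{-\alpha}D\ge(1+CT\tau)^{-2}\Lambda_T(s)$. Hence $\liminf s^{-\alpha}D\ge\Lambda$, and $\Lambda<\infty$ by Theorem \ref{rays}. It remains to show $\limsup s^{-\alpha}D\le\Lambda$. Positivity of $\Lambda$ then also follows from Theorem \ref{rays}.

Fix $0<\epsilon\le1$, then take $T$ large, and then $s$ large. Constants may depend on $(x,p)$, but not on $\epsilon$, $T$ or $s$. We use a nearly optimal control for the initial layer, and then hand over to the regulator of \S\ref{regulator}.

By Lemma \ref{layer} and \eqref{truncate} with $K=T$, we have $\Lambda_T(s)\ge\Lambda-\epsilon^2$, and there is a control on $[0,2T\tau]$ with
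\begin{equation}\label{prefix}
\frac12E\|u-\bar u_\theta\|_{2T\tau}^2\le(\Lambda+\epsilon^2)s^\alpha,\qquad\|u-\bar u_1\|_{2T\tau}\le CT^{m+3/2}\phi.
\end{equation}
Subtracting, $E\|u-\bar u_\theta\|_{T\tau,2T\tau}^2\le4\epsilon^2s^\alpha$. Let $k_0$ be the first index minimizing $\|u-\bar u_k\|_{T\tau,2T\tau}$. Each $f_{jk}$, $j\ne k$, vanishes to order exactly $m$, and $T\tau$ is small. Therefore
\begin{equation}\label{guess}
E\|f_{\theta k_0}\|_{8T\tau}^2\le CE\|f_{\theta k_0}\|_{T\tau,2T\tau}^2\le4CE\|u-\bar u_\theta\|_{T\tau,2T\tau}^2\le C\epsilon^2s^\alpha.
\end{equation}
Let $t_0$ be the dyadic time in $[2T\tau,4T\tau)$. Use $\bar u_{k_0}$ on $(2T\tau,t_0]$, put $k(t_0)=k_0$, and run the regulator with parameter $\epsilon$ and $\zeta=\hat z$. Lemma \ref{remainder} applies with $\lambda_0=CT^{m+3/2}+1/\epsilon$.

Let $\mathcal B$ be the event that $k(t)\ne\theta$ for some dyadic $t\ge2t_0$. On $\mathcal B$, by \eqref{leader}, $\|z_j-z_k\|_{2t_0}\le2Z$ for $j=\theta$ and some $k\ne j$. There are two cases. If $r_{jk}=r$, then $r\ge1$, and since $t_0\ge\tau_{jk}$, \eqref{probe} and \eqref{scales} give
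$$\|z_j-z_k\|_{t_0,2t_0}\ge c\epsilon T^{r-1/2}.$$
If $r_{jk}>r$, then $\ord g_{jk}=\kappa$, and \eqref{signal} and \eqref{taylor} give
$$\|z_j-z_k\|_{t_0}\ge cT^{\kappa+1/2}-Ct_0^{r_{jk}}\lambda_0\phi,$$
where the last term tends to $0$ as $s\to\infty$, by \eqref{scales}. In both cases $Z\ge c\epsilon\sqrt T$ on $\mathcal B$.

By Lemma \ref{tail}, $P(\mathcal B)$ is exponentially small in $T$, while $\lambda_0$ is polynomial in $T$. Hence $E(\lambda^{2q};\mathcal B)\le\epsilon^2$ for large $T$. On $\mathcal B$ we use the bound $\|u-\bar u_\theta\|_1\le\lambda^q\phi$ of Lemma \ref{early}. Off $\mathcal B$, the only deviations on $(2T\tau,1]$ come from $k_0$ and from the probes, so
$$\|u-\bar u_\theta\|_{2T\tau,1}\le\|f_{\theta k_0}\|_{8T\tau}+C\epsilon\phi.$$
With \eqref{guess}, we get $E\|u-\bar u_\theta\|_{2T\tau,1}^2\le C\epsilon^2s^\alpha$. Combining this with \eqref{prefix},
$$E\|u-\bar u_\theta\|_1^2\le(2\Lambda+C\epsilon^2)s^\alpha,\qquad
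E\left(\int_0^1|u-\bar u_\theta|\,dt\right)^2\le C(T\tau+\epsilon^2)s^\alpha.$$
Take $\delta=\epsilon^2s^\alpha$ and $n$ large in Lemma \ref{remainder}. Then $ES_\theta^2\le C\epsilon^2s^\alpha$ for large $s$. By \eqref{path} and Minkowski's inequality,
$$\left(E\|e_\theta\|^2\right)^{1/2}\le\left(\sqrt{2\Lambda}+C\epsilon\right)s^{\alpha/2}$$
for large $s$. Since $\epsilon$ is arbitrary, \eqref{D} completes the proof.
\end{proof}

For the integrator of \S\ref{overview} at $x=(1,1)$, we have $m=0$ and $\kappa=1$. This gives \eqref{integrator}.

When the terms with $M_j$ vanish, the control does not affect the observations \eqref{limitobs}, and the limit is explicit. Let $\mmse(\gamma)$ be the least mean square error in estimating $a_\theta$ from $\sqrt\gamma\,b_\theta$ plus an independent standard Gaussian vector.

\begin{theorem}
In Theorem \ref{limit}, suppose $r_{jk}>\kappa-m$ for all $j\ne k$. Then
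$$\Lambda=\frac12\int_0^\infty t^{2m}\mmse\left(\frac{t^{2\kappa+1}}{2\kappa+1}\right)dt.$$
If $N=2$ and $\kappa=m$, then $\Lambda=|a_2|^2H(p)/|b_2|^2$. For $N=2$ and any $x$ with $G_1x_1\ne G_2x_2$, \eqref{entropylimit} holds.
\end{theorem}

\begin{proof}
Here the signal in \eqref{limitobs} is $b_\theta t^\kappa$. For every $T$, the optimal $v(t)$ is $t^m$ times the conditional mean of $a_\theta$. The integral $\int_0^t(t')^\kappa\,dY(t')$ is a sufficient statistic, which gives the first formula.

If $N=2$ and $\kappa=m$, then $a_1=b_1=0$ and $b_2\ne0$. The tracking error then has length $|a_2|/|b_2|$ times that of the filtering error of the signal. The regime is identified as $t\to\infty$, so \eqref{filter} gives the second formula.

Finally, $G_1x_1\ne G_2x_2$ means $\kappa=0$. If $L_1x_1\ne L_2x_2$, then $m=0$, and the second formula is \eqref{entropylimit}. Otherwise either $\bar u_1=\bar u_2$ and $D(sx,p)=0$, or $\alpha<0$ and $D(sx,p)\to0$ by Theorem \ref{rays}.
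\end{proof}

\end{document}
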